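# A Sharp Threshold for the Lack of Stable Equilibria in Excitatory-Inhibitory Rate Networks with Uniform Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lack of stable equilibria (LoSE) is used as a proxy for oscillations in bounded linear-threshold models of brain activity. We determine how common it is in large, fully connected networks that obey Dale's law, when the weights and inputs are independent and uniform on ranges that do not scale with the number $N$ of nodes. The answer depends on one index: the mean input of a node divided by its standard deviation, evaluated when all nodes fire at their maximum rates. As $N\to\infty$, the probability of LoSE drops from one to zero in a vanishing window around the index value $\sqrt{\log N}$. In the ensemble sampled by Nozari, Planas and Cortés, the transition occurs when excitatory nodes outnumber inhibitory ones by an explicit multiple of $\sqrt{N\log N}$, and it has a Gaussian profile. Thus LoSE, which held in a minority of their balanced ten-node networks, holds with probability tending to one in large balanced networks. The proof combines a count of equilibria with a bound on the probability that a bounded, non-Gaussian random matrix is stable.

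## 1 Introduction

Whether a network of neuronal populations settles to constant firing rates depends on the interplay of excitation and inhibition. For bounded linear-threshold dynamics, Nozari, Planas and Cortés [1] study this question through the lack of stable equilibria (LoSE), which they characterize for several architectures. They also sample random networks with five excitatory and five inhibitory nodes and find that most have a stable equilibrium. They do not vary the size or composition of these networks, because of the computational cost. We ask whether the observation survives in large networks and, if it does not, how much excess excitation is needed to make a stable equilibrium likely.

*Literature Review:* Deterministic conditions that exclude stable equilibria are known for special architectures [1–3]. For random networks, most work on equilibria concerns centered Gaussian weights with variance of order $1/N$. Following Wainrib and Touboul [4], Touboul [5] rigorously obtains the growth rate of the expected number of all equilibria, stable or not, for smooth activations. Stable equilibria have been studied with methods of statistical physics. A replica calculation finds no exponential growth in their number when the weights are independent [6], and all equilibria of a strongly coupled threshold-linear network are found to be saddles in [7]. Ben Arous, Fyodorov and Khoruzhenko [8] identify a regime without stable equilibria for isotropic Gaussian vector fields.

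The closest work that accounts for Dale's law is by Ipsen and Peterson [9], who approximate the total number of equilibria near the onset of instability. For fully asymmetric binary networks, independence of the rows makes the mean number of fixed points computable [10], and we use that idea below. We are not aware of a result that locates the transition to LoSE as a function of the excitatory-inhibitory mix. Growth rates cannot locate it in our setting, since even a balanced network has a stable equilibrium with only polynomially small probability.

*Statement of Contributions:* We make three contributions, all for the uniform ensemble of Definition 2.1. First, we show that a switching region with $r$ nodes in the linear state is stable with probability at most $Ce^{-cr^2}$. Second, we prove a sharp threshold. With $\zeta$ the index in (2), $\Lambda=\sqrt N e^{-([\zeta]^+)^2/2}$, and $B$ the bound on the parameters,
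$$1-C\big(e^{-c\Lambda}+N^{-1/(2B)}\big)\ \le\ \Pr(\text{LoSE})\ \le\ C\big(\Lambda+N^{-1/3}\big).$$
Moreover, for any mix, with high probability every stable equilibrium has all but $o(N)$ nodes saturated. Third, for the ensemble of [1], we obtain the asymptotic probability of LoSE uniformly over all mixes. The constants depend on $B$ and are large, so the results concern large networks.

## 2 Problem Formulation

We write $[t]^+=\max\{t,0\}$, and $[\cdot]_0^m$ for entrywise clipping to $[0,m]=\prod_i[0,m_i]$. Index sets as subscripts select subvectors and submatrices. The uniform distribution is $\mathcal U(a,b)$, and $\phi,\Phi$ are the standard Gaussian density and distribution function. The constants $c,C>0$ depend only on $B$ and may change between occurrences. By enlarging $C$, we may assume in all proofs that $N$ is large. Zeroth powers equal one.

As in [1], the firing rates evolve according to
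$$\tau\dot x=-x+[Wx+u]_0^m,\qquad x(0)\in[0,m],\quad\tau>0.\tag{1}$$

**Definition 2.1** ***(Random network).*** Fix $B>1$, maximum rates $m\in[1,B]^N$, and signed strengths $w\in\mathbb R^N$ with $1\le|w_j|\le B$. Let $W_{ij}=w_j\xi_{ij}$ for all $i,j$, where the $\xi_{ij}\sim\mathcal U(0,1)$ and $u_i\sim\mathcal U(-B,B)$ are independent.

Node $j$ is excitatory if $w_j>0$ and inhibitory otherwise. The ensemble of [1, Appendix A.1] has $w_j=\pm B$ and independent $m_j\sim\mathcal U(1,B)$. We keep $m$ deterministic until Corollary 5.2.

**Problem 1.** For the network of Definition 2.1 with large $N$:

1. Which switching regions are stable?
2. Where can stable equilibria lie?
3. For which $(w,m)$ is LoSE likely?

The rows $(W_{i1},\dots,W_{iN},u_i)$ are independent and identically distributed. Hence, at a fixed state $x\in[0,m]$, the inputs $(Wx+u)_i$ are independent copies of one variable $h_x$. It is a sum of independent uniform variables on intervals of lengths $\alpha_0=2B$ and $\alpha_j=|w_j|x_j$. Denote its density by $g_x$, its mean by $\mu(x)=\frac12w^Tx$, and its variance by $s(x)^2=\frac1{12}\sum_{j\ge0}\alpha_j^2$. Set
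$$p(x)=\Pr(h_x>0),\quad q(x)=1-p(x),\quad z(x)=\frac{\mu(x)}{s(x)},\quad\Lambda(x)=\sqrt N e^{-([z(x)]^+)^2/2}.$$
Our results are expressed through
$$\zeta=z(m)=\frac{\sqrt3\,w^Tm}{\big(4B^2+\sum_jw_j^2m_j^2\big)^{1/2}},\qquad\Lambda=\Lambda(m).\tag{2}$$

A state $x$ partitions the nodes into the inactive set $Z$ ($x_i=0$), the saturated set $S$ ($x_i=m_i$), and the linear set $L$. The states with a given partition form a *face* $F(Z,L,S)$. Throughout, $r=|L|$, $k=|Z|$ and $n=N-k$. A state in this face is an equilibrium if and only if
$$(I-W_{LL})x_L=W_{LS}m_S+u_L,\qquad(Wx+u)_Z\le0,\qquad(Wx+u)_S\ge m_S.\tag{3}$$
The dynamics is affine on the corresponding *switching region*, where the inputs are nonpositive on $Z$, in $[0,m_i]$ on $L$, and at least $m_i$ on $S$. Up to the factor $1/\tau$, its eigenvalues there are $-1$ and those of $W_{LL}-I$. We call the region stable if $W_{LL}-I$ is Hurwitz, which includes the case $L=\emptyset$.

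**Lemma 2.2** ***(LoSE and non-convergence).*** *Almost surely, each equilibrium is exponentially stable if its region is stable, and is unstable otherwise. Almost surely, LoSE holds if and only if the trajectory from Lebesgue-almost every initial state fails to converge.*

**Proof.** For any matrix $A$, only finitely many shifts $A+tI$, $t\in\mathbb R$, have an eigenvalue on the imaginary axis. By Fubini's theorem, almost surely no $W_{LL}-I$ has one. The equation in (3) then determines $x_L$ from the rows in $L$. Each $u_i$ with $i\notin L$ has a density and is independent of $W$ and $u_L$, so equality almost surely does not occur in the inequalities of (3). The dynamics is therefore affine and hyperbolic near each of its finitely many equilibria, which gives the first claim.

Under LoSE, a convergent trajectory eventually lies in the proper stable subspace of some equilibrium. The backward flow on $\mathbb R^N$ is Lipschitz at each integer time, so the initial states of such trajectories lie in a countable union of null sets. Conversely, a stable equilibrium attracts a subset of $[0,m]$ of positive measure. ∎

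The next result is an elementary case of the Kac–Rice formula, the counting tool of [4–6, 8, 9]. Let $\hat x$ denote $x$ with $x_L$ replaced by zero.

**Lemma 2.3** ***(Equilibria in a face).*** *The probability that a Borel set $D\subseteq F(Z,L,S)$ contains a stable equilibrium is*
$$\int_D\Psi(x)\,q(x)^k\prod_{i\in S}\Pr(h_x\ge m_i)\,dx_L,\tag{4}$$
*where*
$$\Psi(x)=\mathbb E\Big[|\det(I-W_{LL})|\ \mathbf 1\{W_{LL}-I\text{ Hurwitz}\}\prod_{i\in L}g_{\hat x}(x_i-W_{iL}x_L)\Big].$$
*Without the indicator, (4) is the probability that $D$ contains an equilibrium. For $r=0$, we set $\Psi=1$ and read the integral as evaluation.*

**Proof.** The entries of $W_{LS}m_S+u_L$ have density $g_{\hat x}$ and are independent of each other and of $W_{LL}$. Given $W_{LL}$, the solution $x_L$ of the equation in (3) therefore has density $|\det(I-W_{LL})|\prod_{i\in L}g_{\hat x}(x_i-W_{iL}x_L)$. The inequalities in (3) involve the remaining, independent rows. ∎

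We repeatedly use Hadamard's bound $|\det(I-W_{LL})|\le(C\sqrt r)^r$ and the fact that a face has volume at most $B^r$.

## 3 Stability of Switching Regions

The determinant in (4) can be superexponentially large in $r$, so stability must be shown to be even less likely. For centered Gaussian matrices, large deviations of the spectrum occur at speed $r^2$ [11]. We need a bound that also allows non-Gaussian entries, the rank-one mean caused by Dale's law, and concentrated densities.

**Theorem 3.1** ***(Probability of stability).*** *Let $A\in[-B,B]^{r\times r}$ have independent entries, mean $\mathbb EA=\mathbf 1a^T$ for some $a\in\mathbb R^r$, and joint density at most $K^{r^2}$, where $K\ge1$. Then*
$$\Pr(A-I\text{ is Hurwitz})\le C\exp(-cK^{-64}r^2).$$

**Proof.** Order the eigenvalues so that $Br\ge|\lambda_1|\ge\dots\ge|\lambda_r|$, and let
$$V_\delta=\Big\{A\in[-B,B]^{r\times r}\ \Big|\ \sum_{j\ge2}|\lambda_j|^2\le\delta r^2\Big\}.$$
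We show that $V_\delta$ has small volume and that, outside a rare event, stability forces $A\in V_\delta$.

*Step 1:* We claim that there is $C_1\ge1$ such that, for $r\ge6$ and $0<\delta\le1$,
$$\operatorname{vol}(V_\delta)\le(C_1\delta^{1/8})^{r^2}.\tag{5}$$
A matrix $G$ with independent standard Gaussian entries has density at least $C^{-r^2}$ on the cube, so it suffices to bound $\Pr(G\in V_\delta)$. We use the following formula of Lehmann and Sommers [12] and Edelman [13]. On the event that $G$ has exactly $l$ nonreal conjugate pairs, its ordered real eigenvalues and its ordered eigenvalues in the upper half-plane have joint density
$$\frac{2^{\,l-r(r+1)/4}}{\prod_{j=1}^r\Gamma(j/2)}\ \prod_{i<j}|\lambda_i-\lambda_j|\ \prod_{j=1}^r\Big(e^{-\operatorname{Re}(\lambda_j^2)}\operatorname{erfc}\big(\sqrt2\,|\operatorname{Im}\lambda_j|\big)\Big)^{1/2}.$$
The first factor is at most $C^{r^2}r^{-r^2/4}$ by Stirling's formula. The last product is at most one because $\operatorname{erfc}(y)\le e^{-y^2}$ for $y\ge0$. On $V_\delta$ we have $\sum_{2\le i<j}|\lambda_i-\lambda_j|^2\le(r-1)\delta r^2$, so the AM–GM inequality gives
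$$\prod_{i<j}|\lambda_i-\lambda_j|\le(2Br)^r(4\delta r)^{(r-1)(r-2)/4}\le C^{r^2}\delta^{r^2/8}r^{r^2/4}.$$
Integrating over $[-Br,Br]^r$ and summing over $l$ proves (5).

*Step 2:* Let $X=A-\mathbf 1a^T$, $\beta=a^T\mathbf 1$ and $0<\epsilon\le1$. With $\|\cdot\|$ the spectral norm, consider the event
$$\|X\|\le\epsilon^2r,\qquad\operatorname{tr}A^2\ge\beta^2-\epsilon r^2.\tag{6}$$
The norm $\|X\|$ is at most twice the maximum of $y^TXy'$ over $y,y'$ in a $\frac14$-net of the sphere, which can be chosen with at most $9^r$ points. Also, $\operatorname{tr}A^2=\sum_iA_{ii}^2+2\sum_{i<j}A_{ij}A_{ji}$ is a sum of independent bounded terms and has mean at least $\beta^2$. By Hoeffding's inequality [14], (6) fails with probability at most
$$81^r\exp\big(-\epsilon^4r^2/(8B^2)\big)+\exp(-c\epsilon^2r^2).\tag{7}$$

*Step 3:* Suppose that (6) holds and $A-I$ is Hurwitz. The two largest singular values of $A$ are at most $Br$ and $\|X\|$. By Weyl's inequality, their product bounds $|\lambda_1\lambda_2|$, so $|\lambda_2|\le C\epsilon r$.

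Since $(\mathbf 1a^T)^2=\beta\mathbf 1a^T$, we also have
$$|\lambda_1||\lambda_1-\beta|\le\|A^2-\beta A\|\le C\epsilon^2r^2.$$
One of the two factors on the left is at most $C\epsilon r$, and hence $|\lambda_1|^2\le\beta^2+C\epsilon r^2$. Finally, $\operatorname{Re}\lambda_j<1$ for all $j$ implies $\sum_j|\operatorname{Re}\lambda_j|\le2r-\operatorname{tr}A\le(B+2)r$. Therefore
$$\sum_{j\ge2}|\lambda_j|^2=2\sum_{j\ge2}(\operatorname{Re}\lambda_j)^2+\operatorname{Re}(\lambda_1^2)-\operatorname{tr}A^2\le2(B+2)r|\lambda_2|+C\epsilon r^2\le C_2\epsilon r^2$$
for some $C_2\ge1$.

Choose $\epsilon$ so that $C_2\epsilon=(eC_1K)^{-8}$. Then (5) gives $\Pr(A\in V_{C_2\epsilon})\le e^{-r^2}$. If $r\ge C_3K^{32}$ with $C_3\ge6$ large enough, (7) is at most $2\exp(-cK^{-32}r^2)$ and the result follows. For smaller $r$, we have $K^{-64}r^2\le C_3^2$ and the result holds by enlarging $C$. ∎

**Corollary 3.2** ***(Stable regions have few linear nodes).*** *A region with $r$ linear nodes is stable with probability at most $Ce^{-cr^2}$. With probability at least $1-C/N$, every stable region has $r\le C\log N$.*

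**Proof.** Apply Theorem 3.1 to $W_{LL}$ with $K=1$, and sum over the at most $N^r$ sets $L$ of each size $r>C\log N$. ∎

All $2^N$ regions without linear nodes are stable, so this alone does not give LoSE. It remains to decide whether any stable region contains an equilibrium.

## 4 Stable Equilibria in Random Networks

We separate the states according to the sign of the mean input $\mu(x)$.

### 4.1 Inhibition-Dominated States

When $\mu(x)\le0$, the number of firing nodes can be small, and $h_x$ need not be close to Gaussian. We use log-concavity instead. Convolutions of log-concave densities are log-concave, and so are their tail functions [15]. A log-concave density $f$ with variance $v$ satisfies [16]
$$(12v)^{-1/2}\le\sup f\le v^{-1/2}.\tag{8}$$

**Proposition 4.1** ***(Inhibition-dominated equilibria are unstable).*** *Let $\gamma=1/(2B)$. For every $(w,m)$, a stable equilibrium with $\mu(x)\le0$ exists with probability at most $CN^{-\gamma}$.*

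**Proof.** Fix $x\in F(Z,L,S)$ with $\mu(x)\le0$, and abbreviate $\mu,p,q$. We bound the integrand of (4) and then sum over faces.

*Step 1:* Zero is interior to the support of $h_x$, so the hazard rate $\theta=g_x(0)/p$ is positive and finite. Log-concavity of the tail function gives
$$\Pr(h_x\ge t)\le pe^{-\theta t}\qquad\text{for all }t\in\mathbb R.\tag{9}$$
The hazard rate is nondecreasing, and $g_x$ is symmetric about its mode $\mu\le0$. Thus $\theta\ge2\sup g_x$, and (8) yields
$$\theta^2\sum_{j\ge0}\alpha_j^2\ge4.\tag{10}$$

*Step 2:* For $r\ge1$ and $K=1+\theta\|x_L\|_1/r$, we claim that
$$\Psi(x)\le C(Cr\theta p)^r\,e^{-\theta\|x_L\|_1}\exp(-cK^{-64}r^2).\tag{11}$$
To *tilt* a variable $X$ is to reweight its law by $e^{\theta X}/\mathbb Ee^{\theta X}$. Tilting preserves log-concavity and acts separately on independent summands. A tilted uniform variable on an interval of length $\alpha$ has variance
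$$\theta^{-2}-\frac{\alpha^2}{4\sinh^2(\theta\alpha/2)},$$
which lies between two constant multiples of $\min\{\alpha^2,\theta^{-2}\}$.

Let $v$ and $\hat v$ be the variances of the tilted $h_x$ and $h_{\hat x}$. By (10), $v\ge c\theta^{-2}$. Both variables contain the summand of length $\alpha_0$, and $\alpha_j\le B\alpha_0$ for all $j$, so $v\le Cr\hat v$.

Let $M=\mathbb Ee^{\theta h_x}$. Subtracting an independent exponential variable of rate $\theta$ from the tilted $h_x$ produces the density $\theta e^{\theta t}\Pr(h_x\ge t)/M$. This density has variance $v+\theta^{-2}$ and, by (9), is at most $\theta p/M$. The lower bound in (8) gives
$$M\le\theta p\sqrt{12(v+\theta^{-2})}\le C\theta p\sqrt{r\hat v}.$$
Write $M_L=\mathbb Ee^{\theta W_{iL}x_L}$. The upper bound in (8), applied to the tilted $h_{\hat x}$, gives $g_{\hat x}(t)\le(M/M_L)e^{-\theta t}\hat v^{-1/2}$. Hence
$$g_{\hat x}(x_i-W_{iL}x_L)\le C\sqrt r\,\theta p\,e^{-\theta x_i}\cdot\frac{e^{\theta W_{iL}x_L}}{M_L}.$$

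The product of the last factors over $i\in L$ defines a new probability law for $W_{LL}$. Under it, the entries are independent and identically distributed within each column. Those in column $j$ have density at most
$$\frac{\theta x_j}{1-e^{-\theta x_j|w_j|}}\le1+\theta x_j.$$
By the AM–GM inequality, the joint density is at most $K^{r^2}$. Theorem 3.1 and Hadamard's bound now give (11).

*Step 3:* Put $\eta=e^{-\theta\|x\|_1/4}$, and let $K=1$ if $r=0$. By (9) and (11), the integrand of (4) is at most
$$C(Cr\theta)^r\exp(-cK^{-64}r^2)\,\eta^4\,p^nq^{N-n}.$$
We use the four factors $\eta$ separately. The first two bounds are needed only for $r\ge1$.

(a) We have $\eta\le e^{-(K-1)r/4}$. Distinguishing $K\le r^{1/65}$ from $K>r^{1/65}$ gives $\eta\exp(-cK^{-64}r^2)\le e^{r/4}\exp(-cr^{66/65})$.

(b) We have $\eta\theta^r\le\big(Cr/(1+\|x\|_1)\big)^r$. For $\|x\|_1\ge\frac12$, this follows by maximizing over $\theta$. For $\|x\|_1<\frac12$, it follows from $p\ge\Pr(u_1>B/2)=\frac14$ and $g_x\le1/(2B)$, which give $\theta\le2$. Since $1+\|x\|_1\ge1+n-r\ge n/r$, we obtain $\eta\theta^r\le(Cr^2/n)^r$.

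(c) Taking $t=\mu\ge-B\|x\|_1/2$ in (9) gives $\eta\le(2p)^\gamma$.

(d) By (10), $\theta\ge c(1+\|x\|_1)^{-1/2}$. Thus $\theta\|x\|_1\ge c(\sqrt n-\sqrt r-1)$, and $\eta\le C^{r+1}e^{-c\sqrt n}$.

The integrand is therefore at most
$$C(Cr^3/n)^r\exp(-cr^{66/65}-c\sqrt n)\,p^{n+\gamma}q^{N-n}.$$
The binomial probability $b=\binom Nnp^nq^{N-n}$ satisfies $b\le1$ and
$$bp=\frac{n+1}{N+1}\binom{N+1}{n+1}p^{n+1}q^{N-n}\le\frac{n+1}{N+1}.$$
Hence $bp^\gamma\le(bp)^\gamma\le(n+1)N^{-\gamma}$, whatever the value of $p$. There are at most $\binom Nnn^r$ faces with given $n$ and $r$, so the total probability is at most
$$CN^{-\gamma}\sum_{n\ge0}(n+1)e^{-c\sqrt n}\sum_{r\ge0}(Cr^3)^r\exp(-cr^{66/65})\le CN^{-\gamma}.\qquad∎$$

### 4.2 Excitation-Dominated States

Call a state *dense* if at least $N/20$ nodes are saturated. Dense states satisfy $c\sqrt N\le s(x)\le C\sqrt N$ and $|z(x)|\le C\sqrt N$. For dense $x$ and $y$, we have $|s(x)-s(y)|\le C\|x-y\|_1/\sqrt N$, and hence
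$$|z(x)-z(y)|\le\frac{C|\mu(x)-\mu(y)|}{\sqrt N}+\frac{C|z(y)|\,\|x-y\|_1}N\le\frac{C\|x-y\|_1}{\sqrt N}.\tag{12}$$
We need the following form of the classical local limit theorem. Its error is $O(1/N)$ because the summands are symmetric.

**Lemma 4.2** ***(Gaussian approximation).*** *Let $H=(h_x-\mu(x))/s(x)$. For every $x$ and $t\ge0$, $\Pr(H\le-t)\le e^{-t^2/2}$. If $x$ is dense, the density and distribution function of $H$ are uniformly within $C/N$ of $\phi$ and $\Phi$.*

**Proof.** The variable $H$ is a sum of independent $\mathcal U(-b_j,b_j)$ variables with $\sum_jb_j^2=3$. The tail bound follows from $\sinh(y)/y\le e^{y^2/6}$ and Markov's inequality.

For dense $x$, all $b_j\le C/\sqrt N$, and at least $N/20$ of them exceed $c/\sqrt N$. The characteristic function of $H$ is $f(\omega)=\prod_j\sin(b_j\omega)/(b_j\omega)$. For $|y|\le1$, we have $0\le-\log(\sin y/y)-y^2/6\le y^4$. So there is $c_1>0$ such that
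$$|f(\omega)-e^{-\omega^2/2}|\le C\omega^4e^{-\omega^2/2}/N\qquad\text{for }|\omega|\le c_1\sqrt N.$$
For larger $|\omega|$, at least $N/20$ factors have modulus at most $\min\{1-c,\,C\sqrt N/|\omega|\}$, so $|f(\omega)|\le CNe^{-cN}/\omega^2$. Thus $|f(\omega)-e^{-\omega^2/2}|(1+1/|\omega|)$ has integral at most $C/N$. Fourier inversion completes the proof. ∎

The choice of inactive nodes changes the input of every node, and the next lemma controls this feedback. Fix $L$ and $x_L$, and put $N'=N-r$. For $Z\subseteq L^c$, let $x^Z$ be the state with linear part $x_L$ and inactive set $Z$. Define
$$\Pi(Z)=q(x^Z)^k\,p(x^Z)^{N'-k},\qquad Y_Z=\sum_{j\in Z}w_jm_j-\frac k{N'}\sum_{j\notin L}w_jm_j.$$
Since $\binom{N'}k\Pi(Z)$ is a binomial probability,
$$\binom{N'}k\Pi(Z)\le1,\qquad\sum_Z\Pi(Z)\le N+1.\tag{13}$$
Call $Z$ *small* if $k\le N^{2/3}$, and *regular* if it is small and $|Y_Z|\le N^{2/5}$.

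**Lemma 4.3** ***(Sum over inactive sets).*** *If $r\le\log^2N$, then:*

*(i) the sum of $\Pi(Z)$ over small sets that are not regular is at most $C/N$;*

*(ii) every regular $Z$ satisfies $|z(x^Z)-\zeta|\le C(N^{-1/10}+|\zeta|N^{-1/3})$;*

*(iii) if $|\zeta|\le2\sqrt{\log N}$, the sum of $\Pi(Z)$ over regular sets is at most $C(1+\Lambda)$.*

**Proof.** For a uniformly chosen $Z$ of size $k$, Hoeffding's bound for sampling without replacement [14, Theorems 2 and 4] gives
$$\mathbb Ee^{tY_Z}\le e^{B^4kt^2/2},\qquad t\in\mathbb R.\tag{14}$$
For $k\le N^{2/3}$, the fraction of sets that are not regular is thus at most $2\exp(-cN^{2/15})$. Together with (13), this proves (i).

By (12), $|z(x^\emptyset)-\zeta|\le Cr/\sqrt N$. Also, $\mu(x^\emptyset)-\mu(x^Z)=\frac12\sum_{j\in Z}w_jm_j$ and $|\sum_{j\notin L}w_jm_j|\le C(1+|\zeta|)\sqrt N$. For small $Z$, the first inequality in (12) therefore gives
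$$|z(x^Z)-z(x^\emptyset)|\le C|Y_Z|/\sqrt N+C(1+|\zeta|)k/N,\tag{15}$$
which proves (ii).

For (iii), let $Z$ be regular with $k\ge1$, and put $\nu_Z=N'q(x^Z)$. By (ii), $\phi\le C\Lambda/\sqrt N$ between $z(x^Z)$ and $z(x^\emptyset)$. Lemma 4.2 and (15) yield
$$|\nu_Z-\nu_\emptyset|\le C+C\Lambda\big(|Y_Z|+(1+|\zeta|)k/\sqrt N\big)\le C(1+\Lambda)(|Y_Z|+\sqrt k).$$
Let $d=|\sqrt k-\sqrt{\nu_Z}|$, so that $|k-\nu_Z|\le d(2\sqrt k+d)$. Then
$$|\sqrt k-\sqrt{\nu_\emptyset}|\le\frac{|k-\nu_\emptyset|}{\sqrt k}\le C(1+\Lambda)\Big(1+d^2+\frac{|Y_Z|}{\sqrt k}\Big).$$
The relative entropy between Bernoulli laws with parameters $k/N'$ and $q$ is at least $(\sqrt{k/N'}-\sqrt q)^2$. Stirling's formula and the preceding display thus give
$$\binom{N'}k\Pi(Z)\le\frac C{\sqrt k}e^{-d^2}\le\frac C{\sqrt k}\exp\Big(\frac{|Y_Z|}{\sqrt k}-\frac{c\,|\sqrt k-\sqrt{\nu_\emptyset}|}{1+\Lambda}\Big).$$
By (14), the average of $e^{|Y_Z|/\sqrt k}$ over all sets of size $k$ is at most $C$. The sum in (iii) is therefore at most
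$$1+C\sum_{k\ge1}k^{-1/2}\exp\Big(-\frac{c\,|\sqrt k-\sqrt{\nu_\emptyset}|}{1+\Lambda}\Big).$$
The weights $k^{-1/2}$ with a given value of $\lfloor\sqrt k\rfloor$ add up to at most $3$, so this is at most $C(1+\Lambda)$. ∎

#### 4.2.1 Absence of Stable Equilibria

A dense state $x$ with $\mu(x)>0$ sends on the order of $\Lambda(x)$ nodes into their linear range, whereas stability tolerates very few. The next result exploits this conflict.

**Proposition 4.4** ***(Excitation-dominated stable equilibria).*** *A stable equilibrium with $\mu(x)>0$ exists with probability at most $C(e^{-c\Lambda}+1/N)$. One that also has $k>N^{2/3}$ exists with probability at most $C/N$.*

**Proof.** *Step 1:* By Corollary 3.2, we may discard the faces with $r>\log^2N$ at a cost of $C/N$. We may also discard those with $n\le N/10$. There are at most $2^{N/10}\sum_{n\le N/10}\binom Nn\le2^{0.6N}$ of them. In each, the candidate equilibrium is independent of the rows in $Z$, and $\mu(x)>0$ implies $q(x)\le\frac12$. Each therefore contributes at most $2^{-0.9N}$.

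*Step 2:* In the remaining faces, $x$ and $\hat x$ are dense. We use the inequality
$$\phi(a)\le2\phi(a')+1/N\qquad\text{whenever }|a-a'|\le N^{-1/3},$$
which follows by distinguishing $|a|\le2\sqrt{\log N}$ from $|a|>2\sqrt{\log N}$. With Lemma 4.2 and (12), it gives, for $\mu(x)>0$ and $|t|\le B+B^2r$,
$$g_{\hat x}(t)\le\frac{C(1+\Lambda(x))}N,\qquad\Pr(0<h_x<1)\ge\frac{c\Lambda(x)-C}N.$$
Since $m_i\ge1$,
$$\Pr(h_x\ge m_i)\le p(x)-\Pr(0<h_x<1)\le p(x)e^{-\Pr(0<h_x<1)}.$$
Using $|S|\ge N/20$ and Corollary 3.2, the integrand of (4) is at most
$$C\Big(\frac{C\sqrt r\,(1+\Lambda(x))}N\Big)^re^{-cr^2}e^{-c\Lambda(x)}\Pi(Z)\le C\Big(\frac{Cr^2}N\Big)^re^{-cr^2}e^{-c\Lambda(x)/2}\,\Pi(Z).$$
There are at most $N^r$ sets $L$ of size $r$, and $\sum_r(Cr^2)^re^{-cr^2}\le C$. It therefore suffices to bound, uniformly in $L$ and $x_L$,
$$\sum_{Z:\ \mu(x^Z)>0}e^{-c\Lambda(x^Z)}\,\Pi(Z).\tag{16}$$

*Step 3:* Suppose $k>N^{2/3}$. Either $\Lambda(x^Z)\ge N^{1/10}$, or Lemma 4.2 gives $q(x^Z)\le\Lambda(x^Z)/\sqrt N<N^{-2/5}$. By (13) and $\binom{N'}k\le(eN/k)^k$,
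$$\binom{N'}ke^{-c\Lambda(x^Z)}\Pi(Z)\le\max\big\{e^{-cN^{1/10}},\ (eN^{3/5}/k)^k\big\}.$$
These sets contribute at most $C/N$ to (16), which proves the second claim.

For the first claim, we may assume $\Lambda\ge1$, that is, $\zeta\le\sqrt{\log N}$. Small sets that are not regular contribute at most $C/N$ by Lemma 4.3(i). If $\zeta<-1$, Lemma 4.3(ii) shows that no regular set appears in (16). Otherwise it shows that $\Lambda(x^Z)\ge c\Lambda$ for regular $Z$. By Lemma 4.3(iii), these sets contribute at most $C(1+\Lambda)e^{-c\Lambda}\le Ce^{-c\Lambda/2}$. ∎

#### 4.2.2 Existence of Stable Equilibria

An upper bound on a count does not by itself produce an equilibrium. We obtain one from Brouwer's theorem, and then use the count to show that it has no linear nodes.

**Proposition 4.5** ***(Nearly saturated stable equilibrium).*** *Let $\rho=\sqrt{N/\log N}$. With probability at least $1-C(\Lambda+N^{-1/3})$, there is a stable equilibrium with no linear nodes and at most $\rho$ inactive nodes.*

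**Proof.** We may assume $\Lambda\le1$, that is, $\zeta\ge\sqrt{\log N}$. If $\zeta>2\sqrt{\log N}$, Lemma 4.2 shows that $m$ itself is an equilibrium, except with probability
$$N\Pr(h_m\le B)\le N\exp\big(-(\zeta-C/\sqrt N)^2/2\big)\le C/N.$$
Assume then that $\zeta\le2\sqrt{\log N}$. In this range,
$$\phi(t)\le C\Lambda/\sqrt N\qquad\text{whenever }|t-\zeta|=O(\rho/\sqrt N).\tag{17}$$

*Step 1:* Let $J=\{i\mid(Wm+u)_i\le B+B^2\rho\}$. Lemma 4.2, (17) and the bound $\Phi(-t)\le\phi(t)/t$ give $\mathbb E|J|\le C\Lambda\rho+C$. Hence $|J|\le\rho$ except with probability $C(\Lambda+1/\rho)$.

On this event, consider the box $\mathcal X=\{x\in[0,m]\mid x_i=m_i\text{ for }i\notin J\}$. For $x\in\mathcal X$ and $i\notin J$,
$$(Wx+u)_i\ge(Wm+u)_i-B^2\rho>B\ge m_i.$$
Thus $x\mapsto[Wx+u]_0^m$ maps $\mathcal X$ into itself. Brouwer's theorem gives an equilibrium with $k+r\le\rho$.

*Step 2:* We bound the probability that some equilibrium has $k+r\le\rho$ and $r\ge1$, using (4) without the indicator. Put $\bar\Lambda=\Lambda+N^{-1/2}\le2$. On these faces, Lemma 4.2, (12) and (17) give $g_{\hat x}(t)\le C\bar\Lambda/N$ for $|t|\le B+B^2\rho$. The integrand is therefore at most $(C\sqrt r\,\bar\Lambda/N)^r\,\Pi(Z)$.

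The sum of $\Pi(Z)$ over sets of size at most $\rho$ is at most $C$ when $r\le\log^2N$, by Lemma 4.3. For larger $r$, it is at most $N+1\le e^r$ by (13). Since $\binom Nr\le(eN/r)^r$, the probability is at most
$$\sum_{r\ge1}\big(C\bar\Lambda/\sqrt r\big)^r\le C\bar\Lambda.$$
Outside this event, the equilibrium of Step 1 has $L=\emptyset$ and is stable by Lemma 2.2. ∎

## 5 The Threshold for LoSE

We can now complete the answer to Problem 1.

**Theorem 5.1** ***(Sharp threshold for LoSE).*** *For the network of Definition 2.1, with $\zeta$ and $\Lambda$ given by (2),*
$$1-C\big(e^{-c\Lambda}+N^{-1/(2B)}\big)\le\Pr(\text{LoSE})\le C\big(\Lambda+N^{-1/3}\big).$$
*In particular, along any sequence of such networks with fixed $B$ and $N\to\infty$,*
$$\Pr(\text{LoSE})\to\begin{cases}1&\text{if }([\zeta]^+)^2-\log N\to-\infty,\\[2pt]0&\text{if }([\zeta]^+)^2-\log N\to+\infty.\end{cases}$$
*Moreover, for any $\zeta$, with probability at least $1-CN^{-1/(2B)}$ every stable equilibrium has at most $N^{2/3}$ inactive and $C\log N$ linear nodes.*

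**Proof.** The lower bound follows from Propositions 4.1 and 4.4, and the upper bound from Proposition 4.5. The limits follow from $2\log\Lambda=\log N-([\zeta]^+)^2$. The last statement combines Corollary 3.2, Proposition 4.1 and the second claim of Proposition 4.4. ∎

Every network with $w^Tm\le0$ has $\Lambda=\sqrt N$ and so lacks stable equilibria with high probability. This covers purely inhibitory networks. With equal maximum rates, it also covers networks in which a fifth of the nodes are inhibitory and are four times as strong as the excitatory ones.

The threshold is lower than the point at which the whole network saturates. By Lemma 4.2, $m$ is an equilibrium with probability at most $(1-q(m))^N\le Ce^{-N\Phi(-\zeta)}$. This tends to zero whenever $\zeta\le\sqrt{(2-\epsilon)\log N}$ for a fixed $\epsilon>0$. Stable equilibria thus appear at an index smaller by a factor of $\sqrt2$, and the first ones contain inactive nodes.

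We finally return to the ensemble of [1].

**Corollary 5.2** ***(Critical excess of excitatory nodes).*** *Fix $B>1$. Let $w_j=B$ for $N_E$ nodes and $w_j=-B$ for the other $N_I=N-N_E$. Let the $m_j\sim\mathcal U(1,B)$ be independent of each other and of $(W,u)$. Then, as $N\to\infty$ and uniformly in $N_E\in\{0,\dots,N\}$,*
$$\Pr(\text{LoSE})=\Phi\left(\frac{\kappa_1\sqrt{N\log N}-(N_E-N_I)}{\kappa_2\sqrt N}\right)+o(1),$$
*where*
$$\kappa_1=\frac{2\sqrt{B^2+B+1}}{3(B+1)},\qquad\kappa_2=\frac{B-1}{\sqrt3\,(B+1)}.$$
*If $N_E=N_I$ and $N$ is large, a stable equilibrium exists with probability between $N^{-C}$ and $N^{-c}$.*

**Proof.** Each $m_j$ has mean $\bar m=(B+1)/2$, standard deviation $\sigma=(B-1)/\sqrt{12}$, and second moment $M_2=(B^2+B+1)/3$. Let
$$G_N=\frac1{\sigma\sqrt N}\sum_j\operatorname{sgn}(w_j)(m_j-\bar m).$$
By symmetry, the law of $G_N$ does not depend on $N_E$, and it converges to the standard Gaussian. From (2),
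$$\zeta=\frac{\sqrt3\,\big(\bar m(N_E-N_I)+\sigma\sqrt N\,G_N\big)}{(4+\|m\|_2^2)^{1/2}}.$$
Apply Theorem 5.1 conditionally on $m$. The conditional probability of LoSE is $1-o(1)$ if $\zeta\le(\log N-2\log\log N)^{1/2}$, and $o(1)$ if $\zeta\ge(\log N+2\log\log N)^{1/2}$. Both cutoffs equal $\sqrt{\log N}+o(1)$.

By Chebyshev's inequality, the denominator of $\zeta$ is $\sqrt{NM_2}\,(1+O(N^{-1/3}))$ with probability $1-o(1)$. On this event, both cutoffs correspond to
$$G_N=\frac{\sqrt{M_2/3}\,\sqrt{N\log N}-\bar m(N_E-N_I)}{\sigma\sqrt N}+o(1),$$
with an error uniform in $N_E$. The formula follows, with $\kappa_1=\sqrt{M_2/3}/\bar m$ and $\kappa_2=\sigma/\bar m$.

If $N_E=N_I$, then $c\le\zeta/G_N\le C$. So $\Lambda\ge N^{1/4}$ unless $G_N\ge c\sqrt{\log N}$, and $\Lambda\le N^{-1/2}$ if $G_N\ge C\sqrt{\log N}$. Cramér's theorem [17, Section XVI.7] gives $\Pr(G_N\ge t)\sim\Phi(-t)$ for $0\le t=o(N^{1/6})$. Theorem 5.1 then yields both polynomial bounds. ∎

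For the value $B=10$ used in [1], the transition is centered at $N_E-N_I\approx0.639\sqrt{N\log N}$ and has standard deviation about $0.472\sqrt N$. The prevalence of stable equilibria observed there for $N_E=N_I=5$ is therefore a finite-size effect.

## 6 Conclusions and Future Work

We have located the transition to LoSE in large, fully connected linear-threshold networks with uniform, unscaled weights and inputs. Below the threshold, with high probability, almost every trajectory fails to converge. Above it, with high probability, stable equilibria exist and all of them are nearly saturated. In this ensemble, stable activity at intermediate firing rates is unlikely for every mix of excitation and inhibition.

Three questions remain open. First, we have not determined the probability of LoSE for fixed $m$ when $\Lambda$ tends to a positive constant. Second, the definition of oscillation in [1] asks for pronounced spectral peaks as well as non-convergence, and our results establish only the latter. Third, it would be useful to know how the threshold changes with sparse connectivity, other weight distributions, and weights that shrink with $N$.
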